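# Fitted Double Q-iteration Overfits: A Staircase of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning trains two value functions on disjoint experience, so that maximization cannot exploit sampling noise. We ask how much data is needed when the two sets of experience are fixed and reused indefinitely. In a problem with $N$ states, ordinary Q-iteration needs $O(\log N)$ samples per state-action pair. We show that Double Q-iteration can need polynomially many, and that the exponent is a step function of the discount factor $\gamma$. Up to logarithmic factors, the number is $N$ for $\gamma$ above $(\sqrt5-1)/2$, then $N^{1/2}$, then $N^{1/3}$, and so on, with steps that accumulate at $\gamma=1/2$. Below $1/2$, logarithmically many samples suffice. The lower bounds hold for lookup tables initialized at zero, and they apply to the greedy policy as well as the values.

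## 1 Introduction

Double Q-learning was introduced by van Hasselt [1] to remove the positive bias of Q-learning. Each of its two tables learns from its own data and evaluates the actions that the other table prefers. The same paper regards the algorithm as no less data-efficient than Q-learning, and suggests a batch version modelled on Fitted Q-iteration [2]. We determine what the split of the data costs in this batch version, *Fitted Double Q-iteration*. With lookup tables its update is

$$Q^A_{k+1}=T^Au_k,\qquad Q^B_{k+1}=T^Bv_k,\tag{1}$$

$$u_k(s)=Q^B_k\big(s,\arg\max_aQ^A_k(s,a)\big),\qquad v_k(s)=Q^A_k\big(s,\arg\max_aQ^B_k(s,a)\big).\tag{2}$$

Here the Markov decision process (MDP) has at most $N\ge2$ states, at most $K$ actions per state, rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. For each pair $(s,a)$ we draw $2n$ independent samples $(r,s')$, once, and give $n$ to each table. For a function $f$ on the state set $S$, let $(Tf)(s,a)=E\{r+\gamma f(s')\mid s,a\}$. The operators $T^A$ and $T^B$ replace this expectation by the averages over the two halves. We write

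$$H=\frac1{1-\gamma},\qquad \beta=\frac\gamma{1-\gamma},\qquad e_k=\max\big(\|Q^A_k-Q^*\|,\|Q^B_k-Q^*\|\big),$$

where $\|\cdot\|$ is the maximum norm and $Q^*$, $V^*$ are the optimal value functions.

For fixed discount and accuracy, Q-iteration on a batch needs $O(\log NK)$ samples per pair, far fewer than it takes to learn the transition probabilities [3–5]. The dependence on the size of the MDP is also logarithmic for synchronous Double Q-learning when every update uses fresh samples [6, 7]. Double updates on reused data have been studied experimentally, both on batches [8] and with a separate replay buffer for each value function [9]. The closest theoretical work is that of Ren et al. [10]. They show that under independent approximation noise the expected double update can expand errors and have several fixed points. In their model the noise is drawn anew at each step, so the values cannot adapt to it. We know of no earlier sample complexity result for (1).

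**Contributions** Fix $\gamma$, $K\ge3$ and a sufficiently small $\epsilon>0$. Let $n^*(N)$ be the least $n_0$ such that, for all $n\ge n_0$ and all MDPs as above, the run from zero tables has $\limsup_k e_k\le\epsilon$ with probability at least $1/2$. Let $\gamma_0=1$, and for $m\ge1$ let $\gamma_m\in(1/2,1)$ solve

$$\gamma^{m+1}=(1-\gamma)^m .$$

These numbers decrease to $1/2$, starting with $\gamma_1=(\sqrt5-1)/2\approx0.618$, $\gamma_2\approx0.570$ and $\gamma_3\approx0.550$. We prove that

$$c\left(\frac N{\log^2N}\right)^{1/m}\le\ n^*(N)\ \le\ C\,N^{1/m}\log N\qquad\text{for }\gamma_m<\gamma<\gamma_{m-1},\tag{3}$$

with $c,C>0$ independent of $N$. We also show that $n^*(N)=N^{o(1)}$ for $\gamma=1/2$ and $n^*(N)=O(\log N)$ for $\gamma<1/2$. At the discount factors in common use, the algorithm can therefore need about as much data as learning the whole model.

Section 2 compares the two estimators on a fixed batch. Section 3 proves the upper bound in (3), and Section 4 constructs MDPs that give the lower bound. Sections 5 and 6 discuss the result and what remains open.

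## 2 Estimating from a Fixed Batch

The operators $T$, $T^A$ and $T^B$ are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to their value. We take initial tables in $[-H,H]$, so all later values lie in this interval too.

Fix a tolerance $\theta\in(0,1)$. A state $s$ is *unreliable* for $f:S\to[-H,H]$ if, for some action $a$, one of $(T^Af)(s,a)$ and $(T^Bf)(s,a)$ differs from $(Tf)(s,a)$ by more than $\theta$. If $f$ does not depend on the data, Hoeffding's inequality gives

$$P(s\text{ is unreliable for }f)\le4K\exp\big(-n\theta^2/2H^2\big).\tag{4}$$

This event depends only on the samples drawn at $s$.

### 2.1 The Single Estimator

By (4), $O(\log(NK/\delta))$ samples per pair ensure, with probability $1-\delta$, that no state is unreliable for $V^*$. Maximization over actions is a non-expansion. Each step of Q-iteration on the pooled data therefore turns an error $e$ into at most $\gamma e+\theta$, and the limit is within $H\theta$ of $Q^*$. This standard argument [4, 5] needs the data to be accurate for only one function.

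### 2.2 The Double Estimator

The double estimator (2) can also lose an amount equal to the disagreement between the tables,

$$d_k(s)=\max_a|Q^A_k(s,a)-Q^B_k(s,a)|.$$

**Lemma 1.** *In every state,*

$$\max_aQ^A_k-d_k\le u_k\le\max_aQ^B_k,\qquad \max_aQ^B_k-d_k\le v_k\le\max_aQ^A_k .$$

*In particular, $|u_k-v_k|\le d_k$.*

*Proof.* If $a^*$ maximizes $Q^A_k(s,\cdot)$, then $u_k(s)=Q^B_k(s,a^*)\ge Q^A_k(s,a^*)-d_k(s)$. The upper bound on $u_k$ is immediate, and the bounds on $v_k$ follow by symmetry. □

This settles small discount factors. Suppose no state is unreliable for $V^*$. Let $x_k,y_k\ge0$ be the least numbers such that $u_k$ and $v_k$ lie between $V^*-y_k$ and $V^*+x_k$. At step $k+1$, both tables lie between $Q^*-\theta-\gamma y_k$ and $Q^*+\theta+\gamma x_k$. Hence $d_{k+1}\le2\theta+\gamma(x_k+y_k)$, and Lemma 1 gives

$$x_{k+1}\le\theta+\gamma x_k,\qquad y_{k+1}\le3\theta+\gamma x_k+2\gamma y_k.\tag{5}$$

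For $\gamma<1/2$ it follows that $\limsup_k e_k=O(\theta)$, and so $n^*(N)=O(\log N)$.

## 3 Fitted Double Q-iteration

For $\gamma\ge1/2$ we must consider which states are unreliable for the iterates themselves. As in [1], the aim is to show that the disagreement contracts.

The idea is that a function described by $\ell$ numbers can be unreliable at only about $\ell/n$ states. The iterates are described by about $N$ numbers, which leaves $N/n$ exceptional states. The values at these states determine the iterates approximately, and this shorter description leaves only $N/n^2$ exceptional states. Each shortening multiplies the approximation error by $\beta$. If $n^m$ is somewhat larger than $N$, no exceptional state survives $m$ rounds.

The descriptions below extend the absorbing MDPs of Agarwal, Kakade and Yang [5], which fix the value of a single state. The counting argument is in the style of sample compression [11].

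### 3.1 Accuracy in the Limit

Choose $h\ge1$ with $2H\gamma^h\le\theta$, and put $W=1+m(h+1)$. Let $\Gamma\subset[-H,H]$ be a finite grid that comes within $\theta$ of every point of that interval. Consider any $W+1$ consecutive iterations, renumbered $t=0,\dots,W$. The *record* of a state $s$ is the list of values $u_t(s),v_t(s)$, rounded to grid points $\tilde u_t(s),\tilde v_t(s)$.

Given a set $L$ of states with their records, define $f^L_0=0$ and, for $1\le t\le W$,

$$f^L_t(s)=\begin{cases}\max(\tilde u_t(s),\tilde v_t(s))&s\in L,\\ \max_a(Tf^L_{t-1})(s,a)&s\notin L.\end{cases}$$

Let $F(L)$ be the family of these functions. If $L=S$, include the functions $\tilde u_t$ and $\tilde v_t$ as well. The family $F(L)$ depends on the data only through $L$ and its records.

Put $L_0=S$. To obtain $L_j$ from $L_{j-1}$, start with $L=\emptyset$. As long as some state outside $L$ is unreliable for a member of $F(L_{j-1})\cup F(L)$, add one such state to $L$. Let $L_j$ be the final set. Then

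$$\text{no state outside }L_j\text{ is unreliable for a member of }F(L_{j-1})\cup F(L_j).\tag{6}$$

**Lemma 2.** *There is a constant $C=C(\gamma,\theta,m)$ with the following property. Let $0<\rho\le1$ and $n\ge C(\rho^{-1}\log N+\log(K/\delta))$. With probability at least $1-\delta$, we have $|L_j|\le\rho|L_{j-1}|$ for every assignment of records and every $j\ge1$.*

*Proof.* A violation yields a recorded set $L'$ of some size $\ell\ge0$ and a sequence of $i>\rho\ell$ distinct recorded states $s_1,\dots,s_i$, in which each $s_p$ is unreliable for a member of $F(L')\cup F(\{s_1,\dots,s_{p-1}\})$.

Fix the set, the sequence and the records. All these functions are now deterministic, and distinct states have independent samples. By (4), the probability that every $s_p$ is unreliable in this way is at most $q^i$, where

$$q=24K(W+1)\exp(-n\theta^2/2H^2).$$

A state and its record can be chosen in at most $Z=N|\Gamma|^{2(W+1)}$ ways. For given $\ell$ and $i$ there are therefore at most $Z^{\ell+i}\le Z^{(1+1/\rho)i}$ choices. For large $C$ we have $Z^{1+1/\rho}q\le\delta/(2N^2)$. Summing over the at most $2N^2$ pairs $(\ell,i)$ proves the lemma. □

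The next lemma shows how well $f^L$ describes the iterates.

**Lemma 3.** *Let $\gamma\ge1/2$ and $t_0\ge1$. Suppose that no state outside $L$ is unreliable for a member of $F(L)$. Suppose also that for $t_0\le t\le W$ we have $d_t\le R$ on $L$ and $d_t\le\gamma R$ outside $L$. Then, for $t_0+h\le t\le W$,*

$$f^L_t-\beta R-(H+1)\theta\ \le\ u_t,v_t\ \le\ f^L_t+(H+1)\theta .$$

*Proof.* Let $x_t,y_t\ge0$ be the least numbers such that $u_t$ and $v_t$ lie between $f^L_t-\beta R-y_t$ and $f^L_t+x_t$. Both are at most $2H$. Let $t\ge t_0$.

On $L$, the larger of $u_t$ and $v_t$ is within $\theta$ of $f^L_t$. By Lemma 1, the smaller is at most $R\le\beta R$ below the larger.

Outside $L$, both $\max_aQ^A_t$ and $\max_aQ^B_t$ lie between

$$f^L_t-\theta-\gamma(\beta R+y_{t-1})\quad\text{and}\quad f^L_t+\theta+\gamma x_{t-1}.$$

By Lemma 1, the same bounds hold for $u_t$ and $v_t$ if we subtract a further $\gamma R$ from the lower one.

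Since $\gamma\beta+\gamma=\beta$, we obtain $x_t\le\theta+\gamma x_{t-1}$ and $y_t\le\theta+\gamma y_{t-1}$. After $h$ steps both numbers are at most $H\theta+2H\gamma^h\le(H+1)\theta$. □

**Theorem 1.** *Let $m\ge1$, $1/2\le\gamma<\gamma_{m-1}$ and $\epsilon>0$. There is a constant $C=C(\gamma,\epsilon,m)$ such that, if*

$$n\ge C\big(N^{1/m}\log N+\log(K/\delta)\big),$$

*then with probability at least $1-\delta$ we have $e_k\le\epsilon$ for all $k\ge C$. This holds simultaneously for all initial tables in $[-H,H]$ and all ways of breaking ties.*

*Proof.* The condition on $\gamma$ gives $\gamma\beta^{m-1}<1$. Constants in $O(\theta)$ will depend only on $\gamma$ and $m$. Apply Lemma 2 with $\rho=N^{-1/m}/2$. On the resulting event, $L_m=\emptyset$ in every window of every run.

Fix a window, and let $D$ bound all the $d_t$ in it. Put $t_j=1+(j-1)(h+1)$. We claim that for $j=1,\dots,m$ there is a number $R_j=\beta^{j-1}D+O(\theta)$, with $R_j\ge D$, such that

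$$d_t(s)\le\gamma R_j\qquad\text{for }s\notin L_j\text{ and }t_j\le t\le W.\tag{7}$$

For $j=1$, a state outside $L_1$ is reliable for $\tilde u_{t-1}$ and $\tilde v_{t-1}$. At such a state, $Q^A_t$ is within $3\theta$ of $Tu_{t-1}$ and $Q^B_t$ is within $3\theta$ of $Tv_{t-1}$. Lemma 1 gives $d_t(s)\le\gamma D+6\theta$.

Assume (7) for $j$. Then Lemma 3 applies to $L_j$ with $R=R_j$. By (6), a state outside $L_{j+1}$ is reliable for $f^{L_j}_{t-1}$. For $t\ge t_{j+1}$, both tables at this state therefore lie between

$$Tf^{L_j}_{t-1}-\gamma\beta R_j-O(\theta)\quad\text{and}\quad Tf^{L_j}_{t-1}+O(\theta).$$

This proves (7) with $R_{j+1}=\beta R_j+O(\theta)$.

Since $L_m$ is empty, (7) gives $\|d_W\|\le\gamma\beta^{m-1}D+O(\theta)$. Moreover, $f^\emptyset$ is exact value iteration, so $f^\emptyset_{W-1}$ is within $\theta$ of $V^*$. Lemma 3 and (6), applied to $L_m$, now give $e_W\le\beta^mD+O(\theta)$.

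Return to the original numbering, and let $D_k=\sup_{k'\ge k}\|d_{k'}\|$. We have shown that

$$D_{k+W}\le\gamma\beta^{m-1}D_k+O(\theta),\qquad e_{k+W}\le\beta^mD_k+O(\theta).$$

As $D_0\le2H$ and $\gamma\beta^{m-1}<1$, we get $e_k=O(\theta)$ after a number of steps that depends only on $\gamma$, $\theta$ and $m$. It remains to choose $\theta$ small. □

## 4 MDPs in Which the Algorithm Overfits

We now show that the losses allowed for in Section 3 really occur.

**Theorem 2.** *Let $m\ge1$ and $\gamma_m<\gamma<1$. There is an $\epsilon_0>0$ such that for every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every $n\ge C$ there is an MDP, with at most $Cn^m\log^2n$ states and at most three actions per state, in which the run from zero tables fails with probability at least $1-\delta$. Failure means that, for all $k\ge Cn^m\log^2n$ and however ties are broken:*

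1. *$e_k\ge2\epsilon_0$;*
2. *in some state $s$, both tables strictly prefer an action $a$ with $Q^*(s,a)\le V^*(s)-\epsilon_0$.*

Theorems 1 and 2 together give (3).

The MDP makes the iteration discover which successor states occur in one half of the data, and then lower the values of exactly those states. This produces a disagreement between the tables, which the double estimator turns into a larger error. Recovering a sample in order to defeat it is a known strategy in adaptive data analysis [12], and circuits have been embedded in MDP algorithms to prove computational hardness [13, 14]. Here the circuit is run by the double estimator, in an MDP that is fixed before the data are drawn.

We call $(Q^A_k,Q^B_k)$ the *pair* of an action and $(u_k,v_k)$ the *pair* of a state. Two rules are used throughout.

- If a state has pair $(u,v)$, then one iteration later a deterministic action into it with reward $r$ has pair $(r+\gamma u,\,r+\gamma v)$.
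- At a state, $u$ is the second entry of the action with the largest first entry, and $v$ is the first entry of the action with the largest second entry.

Unspecified rewards are zero. The absorbing state $\bot$ always has pair $(0,0)$. A *relay* of $s$ is a state whose only action leads to $s$. It turns the pair $(u,v)$ into $(\gamma v,\gamma u)$. In this section, constants in $O(\cdot)$ depend only on $\gamma$ and $m$.

### 4.1 Gates

Let $\sigma=1/(2n)$. A state $p$ has a single action, which leads to $\bot$ with reward $\sigma-\xi$, where $\xi$ is Bernoulli with mean $1/n$. Let $E_0$ be the event that $\xi=1$ occurs exactly once in half $A$ and never in half $B$. Its probability is $(1-1/n)^{2n-1}$, which tends to $e^{-2}$. On $E_0$, the pair of $p$ is $(\sigma,-\sigma)$ for all $k\ge1$.

Put $\lambda=\gamma^3\sigma$. A state carries the *signal* 1 if its pair is $(-\lambda,0)$, and the signal 0 if its pair is $(0,0)$. Let $\ell$ be the least integer with $2H\gamma^{2\ell}<\sigma$, and put $\Lambda=2\ell+3$. Thus $\Lambda$ has order $\log n$.

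**Lemma 4.** *Given one or two states $s_i$ and thresholds $\tau_i\in[-H,H]$, one can add $O(\log n)$ states, one of which is called the output, such that the following holds on $E_0$. For every $k\ge0$, the output carries a signal at iteration $k+\Lambda$. The signal is 1 if $u_k(s_i)>\tau_i$ for some $i$, and 0 if $u_k(s_i)<\tau_i$ for all $i$.*

*Proof.* Pass $s_i$ through $2\ell$ relays. Give a new state $s_i'$ one action into $p$, and one action into the last relay with reward $-\gamma^{2\ell+1}\tau_i$. At iteration $k+2\ell+1$ these actions have pairs

$$(\gamma\sigma,-\gamma\sigma)\quad\text{and}\quad\gamma^{2\ell+1}\big(u_k(s_i)-\tau_i,\ v_k(s_i)-\tau_i\big).$$

Both entries of the second pair are smaller than $\gamma\sigma$ in absolute value. Hence $s_i'$ has pair $(-\gamma\sigma,w_i)$, where $w_i=\gamma^{2\ell+1}(u_k(s_i)-\tau_i)$.

Give a new state $o$ an action into each $s_i'$ and an action into $\bot$. One iteration later, their pairs are $(-\gamma^2\sigma,\gamma w_i)$ and $(0,0)$. Table $A$ selects $\bot$, so $u(o)=0$. If table $B$ selects some $s_i'$, then $v(o)=-\gamma^2\sigma$, and otherwise $v(o)=0$. A relay of $o$ is the required output. □

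We call this construction a *gate*. With signals as inputs and thresholds $-\lambda/2$, it computes NAND, or NOT if there is one input. We can therefore build Boolean circuits, including circuits with feedback, and they can test the $u$-value of any state. They can test a $v$-value through one relay.

### 4.2 Ladders

In Sections 4.2 and 4.3 we build an acyclic network whose inputs are gate outputs, called *controls*. Pairs refer to the steady state that is reached when the controls are held fixed.

A *$u$-switch of height $R$* is a state associated with one control. When the control is 0, the switch is *off* and has pair $(0,0)$. When the control is 1, the switch is *on* and has a pair $(-R,v)$ with $-R\le v\le0$. A *$v$-switch* is defined by exchanging the entries. A control is itself a $u$-switch of height $\lambda$. A relay changes the type of a switch and multiplies its height by $\gamma$.

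The condition $\gamma>\gamma_m$ says that $\gamma(\gamma H)^m>1$. We can therefore fix $\kappa\in(0,\gamma)$ and $J\ge2$ such that

$$g:=\gamma(\gamma G)^m>1,\qquad\text{where }G=1+\kappa+\dots+\kappa^{J-1}.\tag{8}$$

In particular, $\gamma G>1$.

A *ladder* of type $u$ with step $\Delta$ starts from a $u$-switch $c_0$, its *foot*, of height $0<R_0\le\Delta$. Define $R_j=\kappa R_{j-1}+\Delta$. This sequence increases, and

$$G\Delta\le R_J\le H\Delta.\tag{9}$$

For $j=1,\dots,J$, the *rung* $c_j$ is a state with two actions. Its *pass* action leads to $c_{j-1}$. Its *drive* action has reward $-\kappa R_{j-1}$ and leads to states specified below. Ladders of type $v$ are symmetric.

**Lemma 5.** *Suppose the drive action of $c_j$ has pair $(-\kappa R_{j-1}-x,\ -\kappa R_{j-1}-y)$, where $0\le x<(\gamma-\kappa)R_0$ and $y\ge0$. If $c_{j-1}$ has pair $(0,0)$, so does $c_j$. If $u(c_{j-1})=-R_{j-1}$, then*

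$$u(c_j)=-\kappa R_{j-1}-y,\qquad -\gamma R_{j-1}\le v(c_j)\le-\kappa R_{j-1}.$$

*In particular, if the hypothesis holds with $y=\Delta$ on the first $j$ rungs, then $c_j$ is a $u$-switch of height $R_j$ with the same control as the foot.*

*Proof.* In the first case both tables strictly prefer the pass action. In the second case the first entries of the two actions are $-\gamma R_{j-1}$ and $-\kappa R_{j-1}-x$. The latter is larger, so table $A$ selects the drive action, which gives $u(c_j)$. The value $v(c_j)$ is one of the two first entries. □

### 4.3 Amplification

Put $\eta=(\gamma-\kappa)\gamma^3H^{-m}$ and $M=\lceil4n/\eta\rceil$. A *sampler* is an action with a fixed reward $r$ that moves uniformly at random to one of $M$ *children*. The children are fresh copies of one switch, each with its own control.

Suppose the children are $v$-switches of height $R$. For $u$-switches, exchange the roles of $A$ and $B$ in what follows. A child is *marked* if it occurs among the $B$ samples of the action. Let $E_1$ be the event that, for every sampler and each of its children $i$, at most $\eta n$ of the $A$ samples fall on $i$ or on a marked child.

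Given the $B$ samples, this set of children has probability at most $(n+1)/M\le\eta/2$. By Hoeffding's inequality, each requirement fails with probability at most $e^{-n\eta^2/2}$. There will be polynomially many children in total, so $P(E_1)\to1$.

On $E_1$, the sampler has a pair $(r-x,r-y)$ with $0\le x\le\eta R$ in each of the following situations.

- **Probing.** Only child $i$ is on. Then $y=0$ if $i$ is unmarked, and $y\ge\gamma R/n$ if it is marked.
- **Set.** Exactly the marked children are on. Then $y=\gamma R$.

We build the network in stages. Each stage has switches of levels $1,\dots,m$, with heights $R^{(1)},\dots,R^{(m)}$. In the first stage, a level-1 switch is just a control. The remaining switches are defined as follows.

1. For $i<m$, a switch of level $i+1$ is the top of a ladder whose drive actions are samplers over switches of level $i$. Its type is opposite to theirs, and its step is $\gamma R^{(i)}$.
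2. The stage has one *hub*. This is a state whose only action is a zero-reward sampler over switches of level $m$.
3. A level-1 switch of the next stage is the top of a ladder whose drive actions all lead to this hub. It has the type of the hub's children, and its step is $\gamma^2R^{(m)}$.

The foot of each of these ladders is a fresh level-1 switch of the current stage, followed by two or three relays as its type requires. Hubs are shared and are never copied.

Suppose the samplers are set. We check by induction on the level that Lemma 5 applies with $y=\Delta$. By (9), the heights constructed so far satisfy

$$R^{(1)}\le(\gamma G)^{i-1}R^{(1)}\le R^{(i)}\le H^{i-1}R^{(1)}.$$

The next ladder therefore has $\gamma^3R^{(1)}\le R_0\le\gamma^2R^{(1)}\le\Delta$, and its drive actions have

$$x\le\eta H^{m-1}R^{(1)}<(\gamma-\kappa)R_0 .$$

The same bound on $x$ holds during probing. In step 3, passing through the hub exchanges the two entries and multiplies them by $\gamma$, which gives the stated type and step.

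By (8) and (9), the level-1 height of the next stage lies between $gR^{(1)}$ and $H^mR^{(1)}$. We stop as soon as a level-1 height reaches $H^{-m}$. This takes $O(\log n)$ stages, because the first height is $\lambda$ and $g>1$. All heights are deterministic and at most 1, so the rewards are fixed in advance and lie in $[-1,1]$.

The network has depth $O(\log n)$. Each stage contains $O(M(JM)^{m-1})=O(n^m)$ children. Apart from hubs and its own descendants among the children, each child uses $O(\log n)$ states.

### 4.4 Reading the Sample

It remains to wire the controls so that the samplers become set. We work on $E_0\cap E_1$. Let $\Theta=b\Lambda$, where $b$ is a large even constant. *Phase $j$* consists of the iterations $j\Theta\le k<(j+1)\Theta$.

**The clock.** We construct signals $U_j$, for $j\ge2$, such that for $k\ge4\Lambda$ the signal $U_j$ is 1 exactly when $k\ge j\Theta$.

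Take a state that pays $-1$ and moves to $\bot$, and pass it through a line of relays. The last relay has $u=0$ until a prescribed iteration and a fixed negative $u$ afterwards. Testing it with a gate and negating the result gives $U_2$, valid from iteration $2\Lambda$ on.

Let $U_{j+1}$ be the AND of $U_2$ with a copy of $U_j$ that has passed through $b-2$ NOT gates. The AND takes $2\Lambda$ iterations. For $4\Lambda\le k<2\Theta+2\Lambda$, the input $U_2$ forces $U_{j+1}$ to 0. From then on, $U_{j+1}$ repeats $U_j$ with delay $\Theta$. The claim follows by induction.

**The schedule.** Order the samplers by stage, then by level with the hub last, and within each ladder from the bottom rung upward. Starting at phase 3, give each sampler in turn an interval of $3M$ phases, three for each child. The control of a child is 1 in the following circumstances, and 0 otherwise:

- (a) during the intervals of the samplers on its own ladder, if it has level at least 2;
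- (b) during its own three phases;
- (c) after the interval of its parent sampler has ended, if its memory signal $Y$ is 1.

Each control is thus a formula of bounded size in the clock signals and $Y$.

**The memory.** Consider a child with phases $j,j+1,j+2$, and suppose it is a $v$-switch of height $R$. Let $s$ be the state whose action is the parent sampler, and let $r$ be the reward of that action. Use gates to form

$$X=U_{j+1}\wedge\neg U_{j+2}\wedge\big[u(s)<r-\gamma R/(2n)\big],\qquad Y=U_2\wedge(Y\vee X).$$

For a $u$-switch, test $v(s)$ instead. The feedback loop through $Y$ takes $4\Lambda$ iterations. The signal $Y$ is cleared before $U_2$ rises, and then stays 0 as long as $X=0$. If $X=1$ for $4\Lambda$ consecutive iterations after that, $Y$ becomes 1 permanently.

The formulas have bounded depth and the network has depth $O(\Lambda)$. We can therefore choose $b$ so that the total delay through a control, the network, a test and a memory is less than half a phase.

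**Lemma 6.** *On $E_0\cap E_1$, every sampler is set from half a phase after the end of its interval onward.*

*Proof.* We use induction along the schedule. Consider a sampler at a state $s$. By the induction hypothesis, from the middle of its first phase all earlier samplers are set, so its children work as switches. If $s$ is a rung, then (a) turns on the foot of its ladder. By Lemma 5, the state just below $s$ is then a switch that is on.

Take a child with phases $j,j+1,j+2$, and by symmetry let it be a $v$-switch. After the initial delay, it is the only child of this sampler that is on during these phases. Indeed, for every child the times in (a) have passed and the times in (c) have not begun.

From the middle of phase $j$ to the end of phase $j+2$, the sampler is therefore in the probing situation, and $u(s)=r-y$. This identity is immediate for a hub and follows from Lemma 5 for a rung. The test in $X$ thus succeeds exactly if the child is marked.

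The clock signals force $X=0$ except within half a phase of phase $j+1$. For an unmarked child, $X$ and $Y$ therefore stay 0. For a marked child, $X=1$ for more than $4\Lambda$ consecutive iterations, and $Y$ becomes 1 permanently before phase $j+2$ ends. After the interval, (c) turns on exactly the marked children. □

*Proof of Theorem 2.* Add one level-1 switch $z$ of the final stage, with height $R_J\ge H^{-m}$. Turn it on permanently after the last interval, using a clock signal. Since $J\ge2$, its ladder has $R_{J-1}\ge\Delta$ and hence $R_{J-1}\ge R_J/2$. By Lemmas 5 and 6, from one phase later both entries of the pair of $z$ are at most $-\kappa H^{-m}/2$.

Put $\epsilon_0=\gamma\kappa H^{-m}/4$. Add a state $s$ with two actions: $a_1$ leads to $z$, and $a_2$ leads to $\bot$ with reward $-\epsilon_0$. Both tables eventually value $a_1$ at no more than $-2\epsilon_0$, and they value $a_2$ at $-\epsilon_0$.

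However, $Q^*(s,a_1)\ge0$. The pass actions and relays lead from $z$ to the state $o$ of a gate, and from there to $\bot$, all with zero reward. This gives both forms of failure.

There are $O(n^m\log n)$ children. Each accounts for $O(\log n)$ states in the network, its gates and the clock, and for $O(\log n)$ iterations. The size and the running time are therefore $O(n^m\log^2n)$.

Finally, $P(E_0\cap E_1)\ge1/8$ for large $n$. Among $\lceil8\ln(1/\delta)\rceil$ disjoint copies of the MDP, at least one fails with probability at least $1-\delta$. □

## 5 Discussion

The failure in Theorem 2 differs from the one-step negative bias identified in [1]. For next-state values that are fixed in advance, (4) and Lemma 1 make the error of the double estimator small with logarithmically many samples. The polynomial cost appears because bootstrapping makes the next-state values depend on both halves of the data. Such dependence also arises in ordinary Q-iteration, where the non-expansion property makes it harmless. The double estimator does keep its protection against overestimation, since the first inequality in (5) holds for every $\gamma$.

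The thresholds have a simple interpretation. A ladder turns a disagreement $\Delta$ into an error of almost $H\Delta$. A sampler turns an error $R$ into a disagreement $\gamma R$, but it needs about $n$ children. Each level therefore gains a factor $\beta$ and multiplies the number of states by about $n$. Sharing the result through a hub costs one more factor $\gamma$. With about $n^m$ states the gain per stage is $\gamma\beta^m$, and Theorem 1 shows that no other construction lowers the resulting threshold.

The result concerns the long run, and early stopping removes the polynomial dependence on $N$. Suppose no state is unreliable for the first $k$ iterates of exact value iteration from zero. By Lemma 1, each step turns a distance $e$ from the exact iterates into at most $3e+\theta$. Choosing $k$ with $H\gamma^k\le\epsilon/2$ and $\theta=3^{-k}\epsilon$ gives accuracy $\epsilon$ at step $k$ from $O(\log NK)$ samples, although this argument gives a constant exponential in $H$. For large $n$, the tables in our MDPs therefore first become accurate and later become permanently wrong.

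Nagarajan, White and Machado [9] report that separate replay buffers can harm a deep version of Double Q-learning. Our MDPs are worst-case constructions, and we do not claim that they explain this observation. They show that reusing separated data can do harm even without function approximation.

## 6 Conclusion

We have determined, up to logarithmic factors, how the long-run sample complexity of Fitted Double Q-iteration grows with the number of states, for every discount factor above $1/2$ other than the points $\gamma_m$. Between $\gamma_m$ and $\gamma_{m-1}$ the algorithm needs about $N^{1/m}$ samples per state-action pair, whereas the single estimator needs only $O(\log N)$.

**Future work** At $\gamma=\gamma_m$ our results only place the exponent between $1/(m+1)$ and $1/m$. We have not optimized the logarithmic factors or the dependence on $\epsilon$ and $H$. The lower bound uses full synchronous updates, and it is open whether incremental updates from two replay buffers give the same staircase.
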